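\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\Ltr}{\mathcal{L}_{\mathrm{train}}}
\newcommand{\Lval}{\mathcal{L}_{\mathrm{val}}}
\newcommand{\R}{\mathbb{R}}

\title{Convergence of Cross-regularization:\\
A Short Proof under a Sharp Coupling Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-regularization alternates a training step on model parameters with a
validation step on regularization parameters. Its main theorem asserts linear
convergence from smoothness and strong convexity in each block. That statement
is false: a least-squares problem in two variables meets every hypothesis and
diverges for all positive learning rates. We recover the conclusion under one
added inequality, which says that the product of the two coupling constants is
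less than the product of the two strong convexity constants. The proof squares
two triangle inequalities and adds them. The threshold is exact, and the rate
is optimal up to a factor of two in the exponent. We also determine exactly
which values of the original constants make the original hypotheses
sufficient.
\end{abstract}

\section{Introduction}

Learning regularization during training creates a feedback loop. The
regularization parameters move the training optimum, and the trained weights
move the validation optimum in return. Strong convexity makes either update
stable while the other block is frozen, but it does not prevent an error from
growing as it travels around the loop.

Brito \cite{brito} introduced cross-regularization and stated that its
alternating updates converge linearly (Theorem 4.1 there, with hypotheses in
Theorem A.1). We show that this theorem is false as printed, so no proof of it
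at that strength exists. We prove instead that its conclusion holds whenever
the gain $\gamma$ of the loop is below one. The constants that define $\gamma$
admit no weaker sufficient condition. For suitable learning rates we obtain the
original inequality, in the Euclidean norm and with no prefactor.

The proof takes half a page (Appendix~\ref{app:main}). It compares two runs of
the algorithm, whereas the original argument compares one run with a moving
training minimizer. This removes the function-value estimates, the inner
minimizer and the separation of timescales, and it also proves that the limit
exists. The rest of the paper shows that the result is sharp and identifies
what else survives of the original statement. None of it is needed for the
main proof.

\section{Background and Related Work}

\subsection{Validation-Gradient Optimization}

Up to the order of the two steps, the updates of \cite{brito} have the form of
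first-order DARTS \cite{darts}. Such updates ignore how the trained weights
depend on the outer parameters, and quadratic examples are known in which they
miss the bilevel optimum \cite{bi,rarts}. Section~\ref{sec:ridge} adapts that
observation to ridge regression. We know of no earlier correction of the
convergence theorem in \cite{brito}.

\subsection{Small-Gain Conditions}

The principle behind our proof is classical. Stability under a loop gain below
one goes back to Zames \cite{zames}, and building a Lyapunov function from those
of two subsystems is standard in control \cite{laila}. Contraction conditions
for Nash equilibria appear in Li and Ba\c{s}ar \cite{libasar}, and block
contraction arguments for sequential updates in Bertsekas and Tsitsiklis
\cite{bt}.

The closest work is by Sharma \cite{sharma}, who treats simultaneous gradient
play. The same two-player threshold appears there, as does the idea of
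weighting each block by the opposite coupling constant. That analysis passes
from a matrix inequality to strong monotonicity, obtains the equilibrium from a
variational inequality, and then discretizes the flow. Its Euler step size
shrinks with the monotonicity margin. We work directly with the alternating
map, which avoids these stages and allows both learning rates to reach the
usual limit for gradient descent, however close $\gamma$ is to one.

\subsection{Two-Timescale Analysis}

Another approach assumes that the outer dynamics are stable when the inner
problem is solved exactly, and takes the outer step small. Doan \cite{doan}
does this for stochastic approximation, and Carnevale et al.\ \cite{carnevale}
prove linear convergence for general operators. Theorem~\ref{thm:slow} is a
result of this known type. We include it, with a direct proof, because it is the
repair closest to the argument attempted in \cite{brito}.

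\section{Cross-regularization Method}

\subsection{General Framework}

Let $\Ltr$ and $\Lval$ be differentiable functions of
$z=(\theta,\rho)\in\R^d\times\R^k$. All norms are Euclidean unless stated
otherwise. For positive learning rates $\eta_\theta,\eta_\rho$, one round
$z_{t+1}=T(z_t)$ consists of
\begin{align*}
\theta_{t+1}&=\theta_t-\eta_\theta\nabla_\theta\Ltr(\theta_t,\rho_t),\\
\rho_{t+1}&=\rho_t-\eta_\rho\nabla_\rho\Lval(\theta_{t+1},\rho_t).
\end{align*}
An \emph{equilibrium} is a point where $\nabla_\theta\Ltr=0$ and
$\nabla_\rho\Lval=0$. The equilibria are the fixed points of $T$, whatever the
learning rates.

The hypotheses in \cite[Theorem A.1]{brito} are written for one loss $L$. We
read them in the way most favorable to the theorem, by imposing them on both:
\begin{itemize}
\item[(H)] Each $L\in\{\Ltr,\Lval\}$ is $\mu$-strongly convex in $\theta$, is
$\alpha$-strongly convex in $\rho$, and satisfies
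$\|\nabla L(\theta,\rho)-\nabla L(\theta',\rho')\|
\le\beta(\|\theta-\theta'\|+\|\rho-\rho'\|)$.
\end{itemize}
The claim is that suitable learning rates give a point $z^*$ and a $\kappa>0$
such that, for every start $z_0$ and every $t$,
\begin{equation}\label{eq:claim}
\|\theta_t-\theta^*\|^2+\|\rho_t-\rho^*\|^2
\le(1-\kappa)^t\bigl(\|\theta_0-\theta^*\|^2+\|\rho_0-\rho^*\|^2\bigr).
\end{equation}
The detailed version asserts this with $\kappa=\kappa_0$, where
\begin{equation}\label{eq:old}
\eta_\theta\le\frac1\beta,\qquad
\eta_\rho\le\min\Bigl(\frac1\beta,\frac{\mu\eta_\theta}{4\beta^2}\Bigr),\qquad
\kappa_0=\min\Bigl(\frac{\mu\eta_\theta}{2},\alpha\eta_\rho\Bigr).
\end{equation}

\subsection{A Divergent Instance}\label{sec:counter}

Consider the least-squares losses
\[
\Ltr=\tfrac12(\theta-2\rho)^2+\tfrac12\rho^2,\qquad
\Lval=\tfrac12(\rho-2\theta)^2+\tfrac12\theta^2 .
\]
Both Hessians have diagonal entries $1$ and $5$ and determinant $1$, so (H)
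holds with $\mu=\alpha=1$ and $\beta=6$. The losses are even jointly strongly
convex, with a common minimizer at the origin. The update is linear:
\[
T=\begin{pmatrix}
1-\eta_\theta&2\eta_\theta\\
2\eta_\rho(1-\eta_\theta)&1-\eta_\rho+4\eta_\theta\eta_\rho
\end{pmatrix},\qquad
\det(I-T)=-3\eta_\theta\eta_\rho<0 .
\]
Hence $T$ has a real eigenvalue above $1$. For all positive learning rates,
every start that is not orthogonal to the corresponding left eigenvector gives
an unbounded run. This refutes Theorems 4.1 and A.1 of \cite{brito}. It also
refutes Theorem 4.3 there, whose three assumptions hold when
$\eta_\theta\le1$.

The error is in Step 2 of the original proof. That step implies that
$\|\rho_t-\rho^*\|$ contracts whenever $\theta_{t+1}$ minimizes
$\Ltr(\cdot,\rho_t)$. From $z_0=(2,1)$, the value $\theta_1=2$ is that
minimizer, yet $\rho_1=1+3\eta_\rho$. The validation step moves toward the
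minimizer of $\Lval(\theta_{t+1},\cdot)$, which need not be close to $\rho^*$.

\subsection{Coupling and Loop Gain}

We record curvature and coupling separately, using positive constants
$\mu,\alpha\le\beta$ and $b,c$:
\begin{itemize}
\item[(A1)] Each function $\Ltr(\cdot,\rho)$ is $\mu$-strongly convex, each
function $\Lval(\theta,\cdot)$ is $\alpha$-strongly convex, and all of them have
$\beta$-Lipschitz gradients.
\item[(A2)] $\nabla_\theta\Ltr$ is $b$-Lipschitz in $\rho$, and
$\nabla_\rho\Lval$ is $c$-Lipschitz in $\theta$.
\end{itemize}
Both follow from (H), for instance with $b=c=\beta$. Our only added requirement
concerns the \emph{loop gain}
\[
\gamma=\frac{bc}{\mu\alpha}.
\]

\section{Theoretical Analysis}

We state the convergence theorem first, then its sharpness, and then its
relation to the original claim. The proofs are collected in
Appendix~\ref{app}.

\begin{theorem}[Linear Convergence]\label{thm:main}
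Assume (A1), (A2) and $\gamma<1$. There is a unique equilibrium $z^*$. For any
$\eta_\theta,\eta_\rho\in(0,1/\beta]$, define the positive numbers
\[
\kappa=(1-\gamma)\min(\mu\eta_\theta,\alpha\eta_\rho),\qquad
A=\frac{c}{\eta_\theta}-\gamma c\mu,\qquad B=\frac{b}{\eta_\rho}.
\]
Then every run satisfies
\begin{equation}\label{eq:weighted}
A\|\theta_t-\theta^*\|^2+B\|\rho_t-\rho^*\|^2
\le(1-\kappa)^t\bigl(A\|\theta_0-\theta^*\|^2+B\|\rho_0-\rho^*\|^2\bigr).
\end{equation}
In particular, \eqref{eq:claim} holds as written for the learning rates
\begin{equation}\label{eq:balanced}
\eta_\theta=\frac{c}{\tau+\gamma c\mu},\qquad \eta_\rho=\frac b\tau,
\qquad\text{with any }\tau\ge\beta\max(b,c).
\end{equation}
\end{theorem}

For all other rates up to $1/\beta$, including all those in \eqref{eq:old}, the
theorem gives \eqref{eq:claim} with the prefactor $\max(A/B,B/A)$.
Section~\ref{sec:transient} shows that some prefactor is then needed in general.

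\subsection{Sharpness}

One scalar problem limits both the threshold and the rate.

\begin{theorem}[Sharpness]\label{thm:sharp}
For any values of the constants, the losses $\Ltr=\frac\mu2\theta^2-b\theta\rho$
and $\Lval=\frac\alpha2\rho^2-c\theta\rho$ satisfy (A1) and (A2).
\begin{enumerate}
\item If $\gamma>1$, every choice of positive learning rates has an unbounded
run. If $\gamma=1$, the equilibria fill a line. In either case no $z^*$ and
$\kappa>0$ satisfy \eqref{eq:claim} for all starts.
\item If $\gamma<1$ and $\eta_\theta,\eta_\rho\le1/\beta$, some run with
$z_0\ne z^*$ has $\|z_t-z^*\|^2\ge(1-\kappa)^{2t}\|z_0-z^*\|^2$ for all $t$,
where $\kappa$ is as in Theorem~\ref{thm:main}.
\end{enumerate}
\end{theorem}

Thus the factor $1-\gamma$, which is absent from $\kappa_0$, cannot be removed.

\subsection{The Original Constants}

Hypothesis (H) bounds the coupling implicitly, because curvature and coupling
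both contribute to $\beta$. This determines when the original theorem needs no
added assumption on the losses.

\begin{theorem}[Exact Range of Validity]\label{thm:range}
Fix $0<\mu,\alpha\le\beta$. There exist learning rates and a $\kappa>0$ for
which \eqref{eq:claim} holds for every pair of losses satisfying (H) if and only
if
\[
\beta^2<\max(\mu,\alpha)^2+\mu\alpha .
\]
\end{theorem}

When $\mu=\alpha$, the condition reads $\beta<\sqrt2\,\mu$.
Theorem~\ref{thm:main} reaches much further, since it places no bound on
$\beta/\mu$ or $\beta/\alpha$. Under weaker coupling, the original rate
$\kappa_0$ is also correct.

\begin{theorem}[Original Rate]\label{thm:rate}
Assume (A1), (A2), $\eta_\theta,\eta_\rho\le1/\beta$ and
\[
\frac{7b^2}{\mu\alpha}\le\frac{\eta_\rho}{\eta_\theta}\le\frac{\mu\alpha}{7c^2}.
\]
Then \eqref{eq:claim} holds with
$\kappa=\kappa_0=\min(\mu\eta_\theta/2,\alpha\eta_\rho)$.
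\end{theorem}

Such learning rates exist exactly when $\gamma\le1/7$. We have not optimized
the constant $7$.

\subsection{Slow Regularization Updates}

A particular problem with $\gamma\ge1$ may still converge, but certifying this
takes information beyond the constants. Let $\hat\theta(\rho)$ minimize
$\Ltr(\cdot,\rho)$, and put
$G(\rho)=(\nabla_\rho\Lval)(\hat\theta(\rho),\rho)$. The original Step 2 in
effect assumes that $-G$ points toward $\rho^*$. Making that a hypothesis gives
a second repair.

\begin{theorem}[Two-Timescale Convergence]\label{thm:slow}
Assume (A1) and (A2). Suppose that $G(\rho^*)=0$ and that
$\langle G(\rho),\rho-\rho^*\rangle\ge a\|\rho-\rho^*\|^2$ for some $a>0$ and
all $\rho$. Put $\ell=\beta+bc/\mu$ and $z^*=(\hat\theta(\rho^*),\rho^*)$. If
\[
\eta_\theta\le\frac1\beta,\qquad
\eta_\rho\le\min\Bigl(\frac{a}{\ell^2},\frac{a\mu^2\eta_\theta}{16bc\ell}\Bigr),
\]
then $\|z_t-z^*\|\le C(1-\kappa_1)^t\|z_0-z^*\|$, where
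$\kappa_1=\min(\mu\eta_\theta/2,a\eta_\rho/4)$ and $C$ depends only on the
constants and the learning rates.
\end{theorem}

\section{Least-Squares Examples}

\subsection{Transient Growth}\label{sec:transient}

The rates \eqref{eq:old} can violate \eqref{eq:claim} even when the method
converges. Let both losses equal $\frac12(\theta^2-\theta\rho+\rho^2)$. Then (H)
holds with $\mu=\alpha=1$ and $\beta=2$, and (A2) holds with $b=c=1/2$. So
$\gamma=1/4$ and $z^*=0$. The largest rates in \eqref{eq:old} are
$\eta_\theta=1/2$ and $\eta_\rho=1/32$. They send $z_0=(0,1)$ to
$z_1=(64,249)/256$, and
\[
\|z_1\|^2=\frac{66097}{65536}>1=\|z_0\|^2 .
\]
This is why Theorem~\ref{thm:main} either weights the norm or balances the
learning rates.

\subsection{L2 Regularization}\label{sec:ridge}

Our theorems concern convergence to an equilibrium. The further claim in
\cite[Theorem 3.1]{brito}, that the limit is the best ridge solution, fails in
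general. Take the training loss $\|Xw-y\|^2$ with
$X^\top X=\operatorname{diag}(1,3)$ and $X^\top y=(2,4)$, and take
$\Lval(w)=w_1^2+(w_2-3)^2$. Both are smooth and strongly convex. For
$\lambda\ge0$ the ridge solution is
$w(\lambda)=\bigl(\frac2{1+\lambda},\frac4{3+\lambda}\bigr)$, and expanding
gives
\[
\Lval(w(\lambda))
=5+\|w(\lambda)-(1,1)\|^2+\frac{2(\lambda-1)^2}{(1+\lambda)(3+\lambda)} .
\]
The unique best ridge solution is therefore $w(1)=(1,1)$. Cross-regularization
writes $w=\rho\theta$ with $\rho=\|w\|$, and at $w=(1,1)$ we have
$\partial_\rho\Lval=\langle(2,-4),(1,1)\rangle/\sqrt2=-\sqrt2$. If the iterates
converged to this point, then $\rho_t$ would converge while
$\rho_{t+1}-\rho_t\to\sqrt2\,\eta_\rho\ne0$, a contradiction.

\section{Conclusion}

Smoothness and strong convexity in each block do not make cross-regularization
converge. Adding $bc<\mu\alpha$ does, and no weaker condition on these constants
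suffices. Under that condition one round of the method is a contraction, as a
weighted sum of two elementary estimates shows. The limit is an equilibrium
between the two losses. Identifying it with the cross-validation optimum
requires further assumptions.

\appendix

\section{Theoretical Analysis}\label{app}

\subsection{Optimization Analysis}\label{app:main}

We use one textbook fact about gradient descent. If $f$ is $\mu$-strongly convex
with $\beta$-Lipschitz gradient and $0<\eta\le1/\beta$, then
$u\mapsto u-\eta\nabla f(u)$ is $(1-\mu\eta)$-Lipschitz. For $f\in C^2$ this
holds because the Jacobian is symmetric with spectrum in $[0,1-\mu\eta]$. The
general case follows by mollifying $f$, which preserves $\mu$ and $\beta$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take any two points. Let $x$ and $y$ be the distances between their
$\theta$-components and between their $\rho$-components. Let $x_+$ and $y_+$ be
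the same distances after applying $T$.

\medskip\noindent\textbf{Step 1 (training step).}
The fact above, (A2) and the triangle inequality give
\begin{equation}\label{eq:x}
x_+\le(1-\mu\eta_\theta)x+b\eta_\theta y .
\end{equation}
The right side is a convex combination of $x$ and $(b/\mu)y$. By convexity of
the square,
$x_+^2\le(1-\mu\eta_\theta)x^2+\eta_\theta(b^2/\mu)y^2$, that is,
\begin{equation}\label{eq:x2}
\frac{c}{\eta_\theta}(x_+^2-x^2)\le-c\mu x^2+\gamma b\alpha y^2 .
\end{equation}

\noindent\textbf{Step 2 (validation step).}
This step uses the updated $\theta$, so the same reasoning gives
\begin{equation}\label{eq:y}
y_+\le(1-\alpha\eta_\rho)y+c\eta_\rho x_+
\end{equation}
and then
\begin{equation}\label{eq:y2}
\frac{b}{\eta_\rho}(y_+^2-y^2)\le-b\alpha y^2+\gamma c\mu x_+^2 .
\end{equation}

\noindent\textbf{Step 3 (sum).}
Add \eqref{eq:x2} and \eqref{eq:y2}, and subtract $\gamma c\mu(x_+^2-x^2)$ from
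both sides:
\[
A(x_+^2-x^2)+B(y_+^2-y^2)
\le-(1-\gamma)(c\mu x^2+b\alpha y^2)
\le-\kappa(Ax^2+By^2).
\]
The last inequality uses $c\mu\ge\mu\eta_\theta A$ and
$b\alpha=\alpha\eta_\rho B$. Also $A>0$, since $1/\eta_\theta\ge\mu>\gamma\mu$.
So $T$ contracts the norm $(A\|\theta\|^2+B\|\rho\|^2)^{1/2}$ by the factor
$\sqrt{1-\kappa}$. Banach's fixed point theorem gives the unique equilibrium and
\eqref{eq:weighted}. The rates \eqref{eq:balanced} are at most $1/\beta$ and make
$A=B=\tau$, which gives \eqref{eq:claim}.
\end{proof}

In the remaining proofs we write $s=\mu\eta_\theta$ and $r=\alpha\eta_\rho$.

\subsection{Sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Conditions (A1) and (A2) are immediate. The update is the matrix
\[
T=\begin{pmatrix}1-s&b\eta_\theta\\
c\eta_\rho(1-s)&1-r+\gamma sr\end{pmatrix},
\]
with characteristic polynomial
$\chi(\lambda)=(\lambda-1+s)(\lambda-1+r)-\gamma sr\lambda$.

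If $\gamma>1$, then $\chi(1)=(1-\gamma)sr<0$. So $T$ has a real eigenvalue above
$1$, and its eigenvector starts an unbounded run. If $\gamma=1$, every point of
the line $\mu\theta=b\rho$ is fixed.

In part 2 we have $z^*=0$ and $s,r\le1$. Put $p=\min(s,r)$ and $q=\max(s,r)$.
Since $p-\kappa=\gamma p$,
\[
\chi(1-\kappa)=\gamma p(q-\kappa)-\gamma pq(1-\kappa)
=-\gamma p\kappa(1-q)\le0 .
\]
So $T$ has a real eigenvalue of at least $1-\kappa$, and its eigenvector is the
required start.
\end{proof}

\subsection{The Original Constants}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Put $h=\sqrt{\beta^2-\max(\mu,\alpha)^2}$. The stated condition is
$h^2<\mu\alpha$.

\medskip\noindent\textbf{Step 1 (sufficiency).}
Let $L$ be either loss. Moving $\theta$ alone by a distance $x$ changes
$\nabla L$ by at most $\beta x$ and, by strong convexity, changes
$\nabla_\theta L$ by at least $\mu x$. By Pythagoras, $\nabla_\rho L$ is
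$\sqrt{\beta^2-\mu^2}$-Lipschitz in $\theta$. Likewise $\nabla_\theta L$ is
$\sqrt{\beta^2-\alpha^2}$-Lipschitz in $\rho$. Either of these Lipschitz
properties, with constant $K$, is equivalent to the bound
\[
|L(\theta,\rho)-L(\theta',\rho)-L(\theta,\rho')+L(\theta',\rho')|
\le K\|\theta-\theta'\|\,\|\rho-\rho'\|
\]
for all arguments, because the Lipschitz constant of a differentiable function
is the supremum of its gradient norm. Both properties therefore hold with the
smaller constant, which is $h$. If $h^2<\mu\alpha$, choose a positive $b=c$ in
$[h,\sqrt{\mu\alpha})$ and apply Theorem~\ref{thm:main}.

\medskip\noindent\textbf{Step 2 (necessity).}
If $h^2\ge\mu\alpha$, let both losses equal
$\frac\mu2\theta^2+\frac\alpha2\rho^2-h\theta\rho$. The Hessian columns
$(\mu,-h)$ and $(-h,\alpha)$ have norm at most $\beta$, so (H) holds. The
updates are those of Theorem~\ref{thm:sharp} with $b=c=h$ and $\gamma\ge1$, so
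\eqref{eq:claim} fails for all learning rates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The hypothesis forces $\gamma\le1/7$, so $z^*$ exists by
Theorem~\ref{thm:main}. It also says that $b\eta_\theta$ and $c\eta_\rho$ are at
most $m=\sqrt{sr/7}$. By \eqref{eq:x} and \eqref{eq:y}, we have, entry by entry,
\[
\begin{pmatrix}x_+\\y_+\end{pmatrix}\le N\begin{pmatrix}x\\y\end{pmatrix},
\qquad N=\begin{pmatrix}1-s&m\\m&1-r+m^2\end{pmatrix}.
\]
Let $\sigma=1-\frac35\kappa_0$. The diagonal entries of $\sigma I-N$ are at least
$\frac7{10}s$ and $(\frac25-\frac17)r$. Their product is at least
$\frac9{50}sr>m^2$, so $\sigma I-N$ is positive definite. Since $N$ is a
symmetric $2\times2$ matrix with nonnegative trace, its norm is its largest
eigenvalue. Hence $\|N\|\le\sigma$. Finally $\kappa_0\le1/2$ gives
$\sigma^2\le1-\kappa_0$, so
$x_+^2+y_+^2\le(1-\kappa_0)(x^2+y^2)$. Apply this to the points $z_t$ and $z^*$.
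\end{proof}

\subsection{Slow Regularization Updates}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Strong convexity and (A2) give
\[
\mu\|\hat\theta(\rho)-\hat\theta(\rho')\|
\le\|\nabla_\theta\Ltr(\hat\theta(\rho'),\rho)\|\le b\|\rho-\rho'\| .
\]
So $\hat\theta$ is $(b/\mu)$-Lipschitz, $G$ is $\ell$-Lipschitz, and $a\le\ell$.
Write $\eta=\eta_\rho$, $e_t=\|\theta_t-\hat\theta(\rho_t)\|$ and
$y_t=\|\rho_t-\rho^*\|$.

The training step gives $\|\theta_{t+1}-\hat\theta(\rho_t)\|\le(1-s)e_t$. Hence
$\rho_{t+1}$ lies within $c\eta e_t$ of $\rho_t-\eta G(\rho_t)$. Since
$\eta\le a/\ell^2$,
\[
\|\rho_t-\eta G(\rho_t)-\rho^*\|^2
\le(1-2a\eta+\ell^2\eta^2)y_t^2\le(1-a\eta/2)^2y_t^2 .
\]
Also $\|\rho_{t+1}-\rho_t\|\le\eta(\ell y_t+ce_t)$. Together these give
\[
y_{t+1}\le(1-a\eta/2)y_t+c\eta e_t,\qquad
e_{t+1}\le(1-s)e_t+\frac{b\eta}{\mu}(\ell y_t+ce_t).
\]
Put $\omega=4c\eta/s$ and $W_t=y_t+\omega e_t$. Then
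\[
W_{t+1}\le\Bigl(1-\frac{a\eta}2+\frac{4bc\ell\eta^2}{\mu s}\Bigr)y_t
+\Bigl(1-\frac{3s}4+\frac{bc\eta}\mu\Bigr)\omega e_t .
\]
The bound $\eta\le a\mu s/(16bc\ell)$ makes the first bracket at most
$1-a\eta/4$. With $a\le\ell$, it makes the second at most $1-s/2$. Thus
$W_t\le(1-\kappa_1)^tW_0$. Since $e_t$ and $\|\theta_t-\theta^*\|$ differ by at
most $(b/\mu)y_t$, the quantity $W_t$ lies between two fixed positive multiples
of $\|z_t-z^*\|$. This proves the claim.
\end{proof}

\end{document}
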